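# Model selection tuned for prediction controls the false discovery rate at level 1/9

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the false discovery rate (FDR) of penalized least squares in sparse linear regression, when the variables are not ordered and the penalty is tuned for prediction only. For a design with independent Gaussian entries, we prove that the worst-case FDR of best subset selection tuned on a validation sample converges to $1/9$. The procedure uses neither a target level nor the noise variance, and nothing is assumed about the size of the non-zero coefficients. For the $\ell_q$ penalty with $0\le q<1$, tuned to minimize the predictive risk, the limit is $(3-2q)^{-2}$. We also compute the exact fraction of the explained variance that can be preserved when a level $\alpha<1/9$ is imposed. For orthogonal designs we give non-asymptotic bounds.

**Keywords:** Variable selection · Prediction · FDR · High dimension · Gaussian regression · Validation

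## 1. Introduction.

### 1.1 Problem statement.

We observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),$$
where $X$ has $p$ columns and $\beta$ is sparse. Variable $j$ is *active* if $\beta_j\ne0$. For a set $m$ of $D_m$ variables, let $\hat\beta_m$ be the least-squares estimator on $m$. Model selection minimizes
$$\|Y-X\hat\beta_m\|^2+K\sigma^2D_m. \tag{1.1}$$

Lacroix and Martin [8] asked how to choose $K$ so that the predictive risk (PR) and the FDR are both small. They bound the FDR at a given $K$, in terms of $\beta$, when the variance is known and the active variables come first in a known order. They leave open the cases of non-ordered variables, unknown variance and random designs.

We work in that open setting and answer two questions. How large can the FDR be when $K$ is chosen for prediction alone? How much prediction must be given up to reach a smaller FDR?

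### 1.2 Related works.

**Penalties calibrated for prediction.** Risk bounds for (1.1) are given in [2], and tuning on a validation sample is standard practice [6]. Several results indicate that prediction and selection conflict. Consistent selection can be incompatible with minimax-rate estimation [17]. The Lasso tuned for prediction is not selection consistent [9], and under linear sparsity it makes false discoveries early on its path [14].

**From FDR control to risk bounds.** Penalties built from the Benjamini–Hochberg thresholds are asymptotically minimax [1, 15]. Song and Cheng [12] study the smallest FDR compatible with the minimax rate, and attain its order on a logarithmic scale with a penalty designed for that purpose. They also observe that minimaxity alone does not imply FDR control. For convex bridge estimators followed by thresholding, the tuning that is best for estimation is also best for selection [16], but a second parameter then sets the FDR.

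**From optimal tuning to the FDR.** The closest work is that of Donoho and Jin [5]. In a classification model where all active features have the same strength, they derive a proxy FDR of the ideal threshold from its first-order optimality condition. We borrow this idea. In their problem the limit ranges over all of $[0,1]$. To our knowledge, it has not been shown before that optimal tuning for squared error forces a sharp universal bound on the FDR.

### 1.3 Main contributions.

**A universal level.** The worst-case FDR of (1.1) at the prediction-optimal $K$ converges to $1/9$. For the $\ell_q$ penalty it converges to $(3-2q)^{-2}$.

**A data-driven procedure.** The limit is still $1/9$ when $K$ is chosen on a validation sample. This covers signals for which only a few variables are selected and no law of large numbers applies.

**The exact trade-off.** Levels $\alpha\ge1/9$ asymptotically cost nothing in prediction. For smaller levels we give the worst-case cost explicitly.

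### 1.4 Outline of the paper.

Section 2 sets the notations. Section 3 states the FDR bounds and Section 4 the trade-off curve. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Model and notations.

Fix $q\in[0,1)$ and put $\kappa=2(1-q)/(2-q)$. Given a maximal dimension $d$ and $K>0$, let $\hat\beta_K$ be a measurable minimizer of
$$\|Y-Xb\|^2+\lambda\sum_{j:\,b_j\neq0}|b_j|^q,\qquad \lambda=\frac{(\kappa\sigma\sqrt K)^{2-q}}{1-q}, \tag{2.1}$$
over vectors $b$ with at most $d$ non-zero entries. Set $\hat\beta_\infty=0$. For $q=0$ this is (1.1), minimized over all models of dimension at most $d$.

Let $D$ be the number of selected variables and $\mathrm{FP}$ the number of those that are non-active. Define
$$\mathrm{FDP}=\frac{\mathrm{FP}}{\max(D,1)},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{PR}(K)=\mathbb E\|\hat\beta_K-\beta\|^2 .$$
Let $\mathcal B_s$ be the set of all vectors with at most $s$ non-zero entries, $s\ge1$. We consider two settings.

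* **(O)** $X^TX=I_p$ and $d=p$.
* **(G)** The entries of $X$ are independent $\mathcal N(0,1/n)$ and independent of $\varepsilon$, and expectations include $X$. We let $p\to\infty$ with
$$s=o(d),\qquad d\le p^\gamma\ \text{ for a fixed }\gamma<1,\qquad d\log^3p=o(n).$$

In both settings, $n\sigma^2+\mathrm{PR}(K)$ is the expected squared error on an independent copy of the sample. In (G) one may take $d=\lfloor\min(p^\gamma,n/\log^4p)\rfloor$, which does not involve $s$.

We call $K\in(0,\infty]$ *prediction-optimal* if $\mathrm{PR}(K)\le\inf\mathrm{PR}+\sigma^2$. Such a $K$ always exists, and every exact minimizer qualifies. The standard Gaussian density and tail function are denoted by $\varphi$ and $\bar\Phi$.

## 3. Main results.

### 3.1 Intuitions.

Under (O), with $q=0$ and $\sigma=1$, variable $j$ is selected when $|X_j^TY|>t=\sqrt K$. Suppose that $t$ is large, and consider a coefficient $(1-a)t$ with $0\le a\le1$.

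If this variable is observed just at the threshold, dropping it costs $(1-a)^2t^2$ and keeping it costs $a^2t^2$. Keeping it therefore gains $(1-2a)t^2$. A small increase of $t$ removes selected variables of this type at a rate proportional to $a$. So at the optimal threshold, the average of $a(1-2a)$ over the selected variables is zero.

A non-active variable has $a=1$ and contributes $-1$. An active variable contributes at most $1/8$. Each false discovery must thus be balanced by at least eight true ones. The worst case is $a=1/4$, that is, coefficients equal to three quarters of the threshold.

### 3.2 Non-asymptotic bounds in the orthogonal case.

**Theorem 3.1.** *Assume (O) and $q=0$, and put $y=X^TY$.*

*(i) For every $\beta$ and every $K\in(0,\infty)$ with $\mathrm{PR}'(K)\ge0$,*
$$\mathrm{FDR}(K)\le\frac{K+16}{9K+16}\le\frac19+\frac2K .$$
*If $\beta\in\mathcal B_s$ and $p>5s$, every minimizer $K$ of $\mathrm{PR}$ satisfies*
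$$\mathrm{FDR}(K)\le\frac19+\frac1{\log\big((p-s)/(4s)\big)} .$$

*(ii) Let $\beta$ have any prior distribution with $\mathbb E\|\beta\|^2<\infty$, and let $K>0$. Among all selection rules $\hat m\subset\{j:y_j^2>K\sigma^2\}$, the Bayes risk $\mathbb E\|\hat\beta_{\hat m}-\beta\|^2$ is minimized by*
$$\hat m=\{j:\ y_j^2>K\sigma^2,\ \ y_j(2\mathbb E[\beta_j\mid Y]-y_j)>0\}.$$
*This rule satisfies $\mathbb E[\mathrm{FP}]\le(1/9+2/K)\,\mathbb E[D]$.*

The proof is in Subsection 6.1. Part (ii) shows that the constant does not come from the form of the penalty. The prior may, for example, describe an imperfect ordering of the variables.

### 3.3 The exact constant in high dimension.

**Theorem 3.2.** *Assume (G) and let $q\in[0,1)$. Then*
$$\limsup_{p\to\infty}\ \sup_{\beta\in\mathcal B_s}\ \sup_{K\text{ prediction-optimal}}\mathrm{FDR}(K)\le\frac1{(3-2q)^2}.$$
*If $s\ge p^{1/4}$, there are $\beta\in\mathcal B_s$ for which $\mathrm{FDR}(K)\to(3-2q)^{-2}$ along every sequence of prediction-optimal $K$.*

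The proof is in Subsection 6.4. The constant equals $1/9$ for $q=0$ and $1/4$ for $q=1/2$. It tends to $1$ as the penalty approaches the Lasso.

### 3.4 A data-dependent calibration of $K$.

The prediction-optimal $K$ depends on $\beta$. In practice one takes an independent copy $(X',Y')$ of $(X,Y)$ and chooses
$$\hat K\in\arg\min_{K\in(0,\infty]}\|Y'-X'\hat\beta_K\|^2 .$$
Since the whole path is searched, $\hat\beta_{\hat K}$ can be computed without knowing $\sigma$.

**Theorem 3.3.** *Assume (G) and $q=0$. Then*
$$\limsup_{p\to\infty}\ \sup_{\beta\in\mathcal B_s,\ \sigma>0}\mathbb E\big[\mathrm{FDP}(\hat K)\big]\le\frac19 .$$
*If $s\ge p^{1/4}$, there are $\beta\in\mathcal B_s$ for which $\mathrm{FDP}(\hat K)\to1/9$ in probability.*

The proof is in Subsection 6.5.

## 4. Trade-off between prediction and FDR control.

Let $q=0$. The out-of-sample explained variance is proportional to $G(K)=\|\beta\|^2-\mathrm{PR}(K)$, the improvement over the empty model. When $\sup G>0$, the fraction of it that is compatible with a level $\alpha\in(0,1)$ is
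$$\mathrm{Eff}_\alpha(\beta)=\frac{\sup\{G(K):\mathrm{FDR}(K)\le\alpha\}}{\sup_KG(K)} .$$
Put $\Psi(\alpha)=1$ for $\alpha\ge1/9$. For $\alpha<1/9$, put $r=\alpha/(1-\alpha)$ and
$$\Psi(\alpha)=\min_{a:\ a(1-2a)\ge r}\ \frac{1-2a-r}{(1-a)(1-2a)}\left(\frac r{a(1-2a)}\right)^{a/(1-a)} . \tag{4.1}$$

**Theorem 4.1.** *Assume (G) and $q=0$. With the infimum taken over $\beta\in\mathcal B_s$ such that $\sup G>0$,*
$$\liminf_{p\to\infty}\ \inf_\beta\ \mathrm{Eff}_\alpha(\beta)\ge\Psi(\alpha).$$
*If $s\ge p^{1/4}$, the infimum converges to $\Psi(\alpha)$. Moreover, $\Psi(\alpha)<1$ if and only if $\alpha<1/9$.*

The proof is in Subsection 6.6. Formula (4.1) gives the following rounded values.

| $\alpha$ | $\ge1/9$ | $0.10$ | $0.05$ | $0.01$ |
|---|---|---|---|---|
| $\Psi(\alpha)$ | $1$ | $0.997$ | $0.87$ | $0.40$ |

## 5. Conclusions.

For sparse signals and uncorrelated variables, tuning model selection for prediction already controls the FDR at about 11%. The two goals conflict only below that level. In the worst case, an FDR of 5% costs about 13% of the attainable explained variance, and an FDR of 1% costs about 60%.

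Some condition on the design is necessary, since no procedure can tell which of two identical columns is active. We do not treat correlated designs or $V$-fold cross-validation. The results under (G) are asymptotic and concern global minimizers of (2.1), and the remainder in Theorem 3.1 decreases only logarithmically in $p/s$. Theorem 4.1 describes the best deterministic choice of $K$ and does not provide an algorithm for finding it.

## 6. Proofs of theoretical results.

By scaling we take $\sigma=1$, and we index all quantities by $t=\sqrt K$. Constants $c,C>0$ depend only on $q$, $\gamma$ and quantities declared fixed. All remainders are uniform in $\beta$. We write $G=\|\beta\|^2-\mathrm{PR}$ for every $q$.

The Gaussian hazard rate $h=\varphi/\bar\Phi$ satisfies [11]
$$0<h'(x)=h(x)(h(x)-x)<1,\qquad\text{hence}\quad x_+<h(x)\le x_++1. \tag{6.1}$$

For $y=\beta+Z$ with $Z\sim\mathcal N(0,I_p)$, put
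$$\pi_j(t)=\mathbb P(|y_j|>t),\qquad N(t)=\sum_j\pi_j(t),\qquad V(t)=\sum_{\beta_j=0}\pi_j(t).$$
Let $R(t)$ be the size of $\{j:|y_j|>t\}$ and $\mathrm{FDR}^\circ(t)$ the FDR of this set.

The likelihood ratio of $|y_j|$ to $|Z_j|$ is $e^{-\beta_j^2/2}\cosh(\beta_jx)$, which is nondecreasing in $x\ge0$. So the non-active variables have the smallest $\pi_j$, and $V/N$ is nonincreasing in $t$. We also have
$$\mathrm{FDR}^\circ\le V/\max(N,1). \tag{6.2}$$
Indeed, let $e_j=\mathbb E[1/(1+R_{-j})]$, where $R_{-j}$ counts the exceedances other than $j$. If $\pi_j\ge\pi_i$, then $e_j\ge e_i$. Now (6.2) follows from $\mathrm{FDR}^\circ=\sum_{\beta_j=0}\pi_je_j$ and $\sum_j\pi_je_j=\mathbb P(R>0)\le\min(1,N)$.

### 6.1 The orthogonal case.

***Proof of Theorem 3.1(i).*** The derivative in $t$ of the risk of coordinate $j$ is $t\psi(|\beta_j|)$, where
$$\psi(\theta)=(2\theta-t)\varphi(t-\theta)-(2\theta+t)\varphi(t+\theta).$$
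If $p_0$ variables are non-active, the hypothesis reads
$$2p_0t\varphi(t)\le\sum_{\beta_j\ne0}\psi(|\beta_j|). \tag{6.3}$$
The left side is at least $t^2V$. With $x=t-\theta$, (6.1) gives
$$\psi(\theta)\le(t-2x)h(x)\bar\Phi(x)\le\big(th(x)-2h(x)^2+2\big)\bar\Phi(x)\le(t^2/8+2)\bar\Phi(x).$$
Hence $V\le(1/8+2/K)(N-V)$, and (6.2) proves the first claim.

Next, $\psi(\theta)\le2\theta(\varphi(\theta-t)-\varphi(\theta+t))\le3t$. For $t\ge1$, the middle term is at most $2t\varphi(0)+2\varphi(1)$. For $t\le1$, the mean value theorem bounds it by $4t\sup_x(|x|+1)|x|\varphi(x)$. So (6.3) gives $2(p-s)\varphi(t)\le3s$, and thus $K\ge2\log((p-s)/(4s))$. This proves the second claim, the case $K=\infty$ being trivial. ∎

***Proof of Theorem 3.1(ii).*** Selecting $j$ reduces the loss by $y_j(2\beta_j-y_j)$, which proves optimality. For the bound we integrate by parts, in the manner of Stein [13]. Condition on $(y_i)_{i\ne j}$, let $\Gamma$ be the conditional law of $\beta_j$, and put
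$$W(x)=x^{-2}\int(2\theta-x)\varphi(x-\theta)\,\Gamma(d\theta).$$
For $y_j>t$, variable $j$ is selected exactly when $W(y_j)>0$. With $a=1-\theta/x$,
$$-W'(x)=\int\Big[a(1-2a)+\frac{3-4a}{x^2}\Big]\varphi(x-\theta)\,\Gamma(d\theta).$$
Since $W(\infty)=0$, we have $-\int_t^\infty W'\mathbf 1_{W>0}=W(t)_+\ge0$. For $x\ge t$, the bracket is at most $-1$ if $\theta=0$, and at most $1/8+2/K+2/K^2$ for every $\theta$. The case $y_j<-t$ is symmetric. Taking expectations and summing over $j$,
$$\mathbb E[\mathrm{FP}]\le(1/8+2/K+2/K^2)\,\mathbb E[D-\mathrm{FP}].$$
The claim follows from $\frac{K^2+16K+16}{9K^2+16K+16}\le\frac19+\frac2K$. ∎

### 6.2 A single coordinate.

Let $\eta_t(y)$ minimize $f_y(b)=(y-b)^2+\lambda|b|^q$, where $|0|^0=0$ and ties are resolved in favour of $0$. The form of this rule is classical [7].

The minimum of $b+\lambda b^{q-1}$ over $b>0$ is $2t$, attained at $b=\kappa t$. So $\eta_t$ vanishes exactly on $[-t,t]$, and every non-zero minimizer of $f_y$ has modulus at least $\kappa t$. For $y>t$, the value $b=\eta_t(y)$ solves $y=b+q\lambda b^{q-1}/2$. This equation and its derivatives give, for $y>t$,
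$$\eta_t(t+)=\kappa t,\qquad 0\le y-\eta_t(y)\le(1-\kappa)t,\qquad 1\le\partial_y\eta_t\le2,\qquad|\partial_t\eta_t|\le2. \tag{6.4}$$
Since $\lambda\le2t^{2-q}$, we also have
$$2t|b|-b^2\le\lambda|b|^q\le2t\max(t,|b|). \tag{6.5}$$

**Lemma 6.1.** *Let $0<\rho\le1$. If $|x|\ge4t$ or $\big||y|-t\big|\ge\rho t$, then $f_y(\eta_t(y)+x)-f_y(\eta_t(y))\ge\rho x^2/8$.*

*Proof.* As a function of $b$, $f_y(b)-f_{y+w}(b)$ equals $2wb$ plus a constant. By the optimality of $\eta_t(y+w)$ and of $\eta_t(y)$, the left side is therefore at least
$$2w\big[x-\eta_t(y+w)+\eta_t(y)\big].$$
If $|x|\ge4t$, take $w=x/4$ and use $|\eta_t(y+w)-\eta_t(y)|\le|w|+2t$. Otherwise take $w=\rho x/4$. Then no jump of $\eta_t$ lies between $y$ and $y+w$, so $|\eta_t(y+w)-\eta_t(y)|\le2|w|\le|x|/2$. ∎

**Lemma 6.2.** *Let $y\sim\mathcal N(\theta,1)$ with $\theta\ge0$. Put $a=(1-\theta/t)_+$, $\pi(t)=\mathbb P(|y|>t)$ and $G_\theta(t)=\theta^2-\mathbb E(\eta_t(y)-\theta)^2$. As $t\to\infty$, uniformly in $\theta$ and in bounded $u$:*

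1. *$\pi(t+u/t)=\pi(t)\,(e^{-au}+O(1/t))$.*
2. *If $\theta\le t$, then $G_\theta(t)=\kappa t^2\pi(t)\,(2-\kappa-2a+O(1/t))$.*
3. *If $\theta>t$, then $G_\theta(t+u/t)=G_\theta(t)+O(t)$. If also $q=0$, then $G_\theta(t)\ge t^2\pi(t)-1$.*

*Proof.* The hazard rate of $|y|$ at $v$ is a weighted average of $h(v-\theta)$ and $h(v+\theta)$, and the second weight is at most $e^{-v\theta}$. By (6.1), the hazard rate is $at+O(1)$ for $|v-t|\le1$. Integration gives 1.

For 2, let $\xi=|y|-t$. On $\{\xi>0\}$, (6.4) gives
$$\theta^2-(\eta_t(y)-\theta)^2=\kappa t\,(2\theta\,\mathrm{sign}(y)-\kappa t)+O(t\xi+\xi^2).$$
Given $\xi>0$, the hazard rate of $\xi$ is at least $h(0)$, so its moments are bounded. Replacing $\mathrm{sign}(y)$ by $1$ changes the expectation by at most $4t\theta e^{-t\theta}\pi(t)=O(\pi(t))$.

For 3, the values of $|y|$ between the two thresholds form an interval of length $O(1/t)$, on which loss times density is $O(t^2)$. Elsewhere $\eta_t$ changes by $O(1/t)$, which changes the risk by $O(1)$. For $q=0$ we have $G_\theta(t)=\mathbb E[(\theta^2-(y-\theta)^2)\mathbf 1_{|y|>t}]$, which gives the last claim. ∎

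### 6.3 Reduction to independent coordinates.

From now on we assume (G). Put $\ell=\log p$ and $t_1=10\sqrt\ell$, and define $t_0$ by $2p\bar\Phi(t_0)=d/2$. On the interval $I=[t_0,2t_1]$ we have $t^2\asymp\ell$. For a large constant $C_0$, set
$$\delta=C_0\sqrt{d\ell/n},\qquad\omega=\sqrt{\delta\ell}\to0,\qquad\rho=\omega/\ell,$$
so that $\delta/\rho=\omega$.

Let $H=\{j:|\beta_j|>3t_1\}$, and let $\beta_H$ be $\beta$ with its entries outside $H$ set to zero. Put $w=\beta-\beta_H$, $\tilde Y=Xw+\varepsilon$ and $z=\beta_H+X^T\tilde Y$. With $Q(v)=\|Xv\|^2-\|v\|^2$,
$$\|Y-Xb\|^2=\text{const}+\|b-z\|^2+Q(b-\beta_H). \tag{6.6}$$
Let $\tau^2=1+\|w\|^2/n$, $\chi=\|\tilde Y\|/(\tau\sqrt n)$ and $\bar w=w/\|w\|$, with $\bar w=0$ if $w=0$. Given $\tilde Y$, the vector $X^T\tilde Y$ is Gaussian with mean $\chi^2w$ and covariance $\chi^2(\tau^2I_p-ww^T/n)$. So the relation
$$X^T\tilde Y=\chi^2w+\chi\big(\tau Z-(\tau-1)\langle\bar w,Z\rangle\bar w\big) \tag{6.7}$$
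defines a vector $Z\sim\mathcal N(0,I_p)$. We set $y=\beta+Z$.

Let $\Omega$ be the event on which the following hold.

* (a) $|\langle Xv,Xv'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|$ whenever $v,v'$ are supported in a common set of size $3d$.
* (b) $\|Z\|_\infty\le3\sqrt\ell$ and $\|z-y\|_\infty\le C\delta\sqrt\ell$.
* (c) $\|X^T\varepsilon\|_\infty\le4\sqrt\ell$, and $\|(X^TX-I_p)v\|_\infty\le C\|v\|\sqrt{\ell/n}$ for each of the at most $s+1$ vectors $v=(\beta_j\mathbf 1_{|\beta_j|\le x})_j$, $x\ge0$.
* (d) $R(t_0)\le d$.

Then $\mathbb P(\Omega^c)\le Cp^{-2}+e^{-cd}$. For (a), the singular values of a given $n\times k$ submatrix are within $\sqrt{k/n}+x$ of $1$, except with probability $2e^{-nx^2/2}$ [4], and we take a union bound. For (b), use (6.7) with $\tau-1\le C\delta^2$, $\|w\|_\infty\le3t_1$, and the tail bounds $|\chi-1|\le C\sqrt{\ell/n}$ and $|\langle\bar w,Z\rangle|\le3\sqrt\ell$. Bernstein's inequality gives (c). It also gives (d), because $N(t_0)\le d/2+s$.

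Write $L(t)=\|\hat\beta_t-\beta\|^2$ and $L^\circ(t)=\|\eta_t(y)-\beta\|^2$. Call $j$ *borderline* if $(1-\rho)t<|y_j|\le(1+\rho)t$, and let $B(t)$ be the number of borderline indices. The hazard estimate in Lemma 6.2 gives
$$\mathbb E B(t)\le C\omega N(t),\qquad t\in I. \tag{6.8}$$
Call $j$ a *disagreement* if it belongs to exactly one of the supports of $\hat\beta_t$ and $\eta_t(y)$. Let $\Delta(t)$ be the number of disagreements.

**Lemma 6.3.** *For $p$ large:*

1. *On $\Omega$, for all $t\in I$,*
$$\|\hat\beta_t-\eta_t(y)\|^2+\ell\Delta\le C\ell(B+\omega R),\qquad|L-L^\circ|\le C\ell\sqrt{(R+B)(B+\omega R)} .$$
*Moreover, at most $C\omega(R+B)$ disagreements are not borderline.*
2. *On $\Omega$, $\mathrm{FDP}(t)\le C\delta$ for all $t\ge t_1$.*
3. *With probability tending to one, $L(t)\ge cd\ell$ for all $t\le t_0$.*

*Proof.* A non-zero coordinate of $\hat\beta_t$ solves the scalar problem with $\lambda$ replaced by $\lambda/\|X_j\|^2$. On $\Omega$ its modulus is therefore at least $\kappa t/2$.

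*Part 1.* Put $\zeta=\hat\beta_t-\eta_t(y)$. The previous remark gives $\ell\Delta\le C\|\zeta\|^2$. By (b), the support of $\eta_t(y)$ contains $H$, and
$$\|\eta_t(y)-\beta_H\|^2\le C\ell R. \tag{6.9}$$
By (d), $\eta_t(y)$ is feasible in (2.1). Comparing it with $\hat\beta_t$ through (6.6), and using $\|\zeta\|_1\le\sqrt{R+\Delta}\,\|\zeta\|$, we get
$$\begin{aligned}\sum_j\big[f_{y_j}(\hat\beta_{t,j})-f_{y_j}(\eta_t(y_j))\big]&\le\delta\|\zeta\|\big(\|\zeta\|+C\sqrt{\ell R}\big)+2\|z-y\|_\infty\|\zeta\|_1\\&\le C\delta(\|\zeta\|^2+\ell R).\end{aligned}$$
By Lemma 6.1, the left side is at least $(\rho/8)(\|\zeta\|^2-16t^2B)$. Since $\delta/\rho=\omega\to0$, the first bound follows. The bound on $L-L^\circ$ then follows from $\|\eta_t(y)-\beta\|_\infty\le C\sqrt\ell$. Finally, each non-borderline disagreement contributes at least $c\rho\ell$ to the left side, which gives the last claim.

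*Part 2.* Let $b$ consist of the entries of $\beta$ that exceed $12t$ in modulus. Put $v=\hat\beta_t-b$ and $x=X^T(Y-Xb)$. By (c), $\|x-(\beta-b)\|_\infty\le t/2$. Compare $\hat\beta_t$ with $b$, using (a), the subadditivity of $|\cdot|^q$ and (6.5):
$$\tfrac12\|v\|^2\le\sum_{v_j\ne0}\big(2|x_jv_j|+2t\max(t,|v_j|)\big).$$
If $j$ is not selected, then $|v_j|>12t$ and $|x_j|\le t/2$, so its term is at most $v_j^2/4$. If $j$ is selected, its term is at most $v_j^2/4+Ct^2$. Hence $\|v\|^2\le Ct^2D$.

Let $\mathcal F$ be the set of false discoveries. Setting these coordinates to zero cannot decrease the criterion. Therefore
$$2\delta\|v\|^2\ge\sum_{j\in\mathcal F}\big(v_j^2-t|v_j|+\lambda|v_j|^q\big)\ge t\sum_{j\in\mathcal F}|v_j|\ge\kappa t^2\,\mathrm{FP}/2,$$
which proves the claim.

*Part 3.* With probability tending to one, at least $d/4$ non-active variables have $|y_j|>t_0$. Each contributes at most $-\kappa^2t_0^2$ to $\|\eta_{t_0}(y)-y\|^2-\|\beta-y\|^2$. The other non-active variables contribute $0$, and the active ones contribute at most $st_0^2$ in total.

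By (6.8) and Part 1, $\|\hat\beta_{t_0}-\eta_{t_0}(y)\|^2=o_{\mathbb P}(d\ell)$. At most $3d$ coordinates are involved, so (6.6), (a) and (b) give
$$\|Y-X\hat\beta_{t_0}\|^2\le\|\varepsilon\|^2-cd\ell .$$
The residual sum of squares is nondecreasing in $\lambda$. Hence, for all $t\le t_0$,
$$cd\ell\le2\langle X^T\varepsilon,\hat\beta_t-\beta\rangle\le8\sqrt{2d\ell\,L(t)}.\qquad∎$$

**Lemma 6.4.** *Uniformly in $t\in I$,*
$$\mathrm{PR}(t)=\mathbb EL^\circ(t)+o\big(\ell(N(t)+1)\big),\qquad\mathrm{FDR}(t)=\mathrm{FDR}^\circ(t)+o(1).$$
*Moreover, $\mathrm{PR}(t_1)\le Cs\ell$, and $\mathrm{PR}(t)\ge cd\ell$ for $t\le t_0$.*

*Proof.* Lemma 6.3, (6.8) and the Cauchy–Schwarz inequality give $\mathbb E[|L-L^\circ|\mathbf 1_\Omega]\le C\ell\sqrt\omega N$.

To handle $\Omega^c$, let $\mu$ be the smallest singular value of all $n\times2d$ submatrices of $X$. Comparing $\hat\beta_t$ with $\beta$ and using (6.5),
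$$L(t)\le C(1+\mu^{-4})\,d\,(\|X^T\varepsilon\|_\infty^2+t^2). \tag{6.10}$$
By [3], for $2\le k\le n$, the smallest singular value of a given $n\times k$ submatrix is at most $x$ with probability at most $(enx/(n-k+1))^{n-k+1}$. Since $p^{2d}\le2^{n/2}$, we get $\mathbb P(\mu\le x)\le(4ex)^{n/2}$. So every fixed negative moment of $\mu$ is bounded, and $(\mathbb EL^2)^{1/2}\le Cd\ell$.

The same moment bound holds for $L^\circ\le(s+R(t_0))(t+\|Z\|_\infty)^2$. Thus $\Omega^c$ contributes at most $Cd\ell\,\mathbb P(\Omega^c)^{1/2}=o(\ell)$.

The two false discovery proportions differ by at most $2\Delta/\max(R,1)$. Here $\Delta=o_{\mathbb P}(N+1)$, and $(N+1)/\max(R,1)=O_{\mathbb P}(1)$ because $\mathrm{Var}\,R\le N$. This proves the second expansion.

The last two claims follow from $\mathbb EL^\circ(t_1)\le Cs\ell$, $N(t_1)\le s+1$ and Lemma 6.3(3). ∎

### 6.4 The exact constant.

***Proof of the upper bound in Theorem 3.2.*** Let $\nu_t$ be the measure on $[0,1]$ that puts mass $\pi_j(t)$ at $(1-|\beta_j|/t)_+$ for each $j$. Its total mass is $N(t)$, and the non-active variables contribute mass $V(t)$ at $1$. By Lemmas 6.2 and 6.4, uniformly in $t\in[t_0,t_1]$ and bounded $u\ge0$,
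$$G(t)-G(t+u/t)=\kappa t^2\Big[\int(2-\kappa-2a)(1-e^{-au})\,\nu_t(da)+o(N+1)\Big]. \tag{6.11}$$

Let $t$ be prediction-optimal. Lemma 6.4 gives $t>t_0$. If $t\ge t_1$, Lemma 6.3(2) gives $\mathrm{FDR}(t)=o(1)$. Otherwise, the left side of (6.11) is at least $-1$. Divide by $u$, use $|(1-e^{-au})/u-a|\le u/2$, and let $u\to0$ after $p\to\infty$. This gives
$$\int a(2-\kappa-2a)\,\nu_t(da)\ge-o(N+1). \tag{6.12}$$
The integrand equals $-\kappa$ at $a=1$ and never exceeds $(2-\kappa)^2/8$. Hence
$$V\le\Big(\frac{2-\kappa}{2+\kappa}\Big)^2N+o(N+1)=\frac N{(3-2q)^2}+o(N+1).$$
We conclude by (6.2) and Lemma 6.4. ∎

***The extremal signals.*** Assume $s\ge p^{1/4}$ and fix $a\in(0,1/2)$. Define $\bar t$ by $2p\bar\Phi(\bar t)=\ell$, so that $\bar t^2\sim2\ell$. Let $\beta^{(a)}$ have
$$\Big\lceil\frac{\kappa\ell}{a(2-\kappa-2a)\bar\Phi(a\bar t)}\Big\rceil=p^{a^2+o(1)}\le s$$
entries equal to $(1-a)\bar t$, and all other entries zero. Let $t=\bar t+u/\bar t$ with $u$ bounded. Lemmas 6.2 and 6.4 give
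$$\frac V{N-V}\sim\frac{a(2-\kappa-2a)}\kappa\,e^{-(1-a)u},\qquad G(t)=\kappa^2\bar t^2\ell\,\big(F_a(u)+o(1)\big), \tag{6.13}$$
where $F_a(u)=e^{-au}/a-e^{-u}$. Since $N\asymp\ell\to\infty$, we also have $\mathrm{FDR}(t)=V/N+o(1)$. The function $F_a$ increases up to $u=0$ and then decreases.

We now bound $G$ outside the window $|u|\le U$, for $U$ fixed and large. On $I$ we have
$$G\le\bar t^2(N-V)-\kappa^2t^2V+o(\ell(N+1)).$$
For large $p$, and with constants that do not depend on $U$:

* On $[t_0,\bar t-U/\bar t]$, the monotonicity of $V/N$ gives $G\le-c\ell N$.
* On $[\bar t+U/\bar t,2t_1]$, the monotonicity of $N$ gives $G\le Ce^{-aU}\ell^2$.
* For $t\le t_0$, Lemma 6.4 gives $G<0$.
* On $\Omega$ we have $R(t_1)=B(t_1)=0$. So $\hat\beta_{t_1}=0$, and hence $\hat\beta_t=0$ for all $t\ge t_1$. For these $t$, $G\le\|\beta\|^2\mathbb P(\Omega^c)=o(\ell)$.

In particular, for each $\epsilon>0$ there is $c_\epsilon>0$ such that
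$$G(\bar t)-G(t)\ge c_\epsilon\ell\,(N(t)+\ell)\qquad\text{for }t\in I,\ |t-\bar t|\ge\epsilon/\bar t. \tag{6.14}$$

***Proof of sharpness in Theorem 3.2.*** By the bounds above, every prediction-optimal threshold for $\beta^{(a)}$ has $u\to0$. Take $a=(2-\kappa)/4$ in (6.13). ∎

### 6.5 Calibration by validation.

The following exact inequality replaces (6.12) when few variables are selected. A *prefix* of a ranking is a set, possibly empty, made of its first items.

**Lemma 6.5.** *Let $\xi_1,\dots,\xi_{k_0}$ be independent exponential variables with rates $a_j>0$, and let $g_1,\dots,g_{k_0}$ be real numbers. Rank the items by decreasing $\xi_j$, and let $\hat A$ be the shortest prefix that maximizes the sum of the $g_j$. Then*
$$\mathbb E\Big[\frac{\sum_{j\in\hat A}a_jg_j}{\max(|\hat A|,1)}\Big]\ge0 .$$

*Proof.* For a ranking $(j_1,\dots,j_{k_0})$, put $A_k=\sum_{i\le k}a_{j_i}$ and $S_k=\sum_{i\le k}g_{j_i}$, with $S_0=0$. The ranking has the Plackett–Luce probability $\prod_ka_{j_k}/A_k$ [10]. Hence its probability multiplied by $A_k$ is invariant under the exchange of positions $k$ and $k+1$.

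Let $S^*=\max_{i\ge0}S_i$, and let $S^*_k$ be the same maximum after item $j_k$ is deleted. Let $T_k$ be the smallest maximizer of $S_i$ over $i\ge k$. Put
$$E_k=(S^*-S^*_k)/T_k .$$
If $k\le|\hat A|$, then $T_k=|\hat A|$ and $S^*_k\ge S^*-g_{j_k}$. If $k>|\hat A|$, then $S^*_k\ge S^*$. So the variable in the lemma is at least
$$\sum_ka_{j_k}E_k=\sum_{k<k_0}A_k(E_k-E_{k+1})+A_{k_0}E_{k_0}.$$

When $T_k=k$, we have $S^*_k=\max_{i<k}S_i\le S^*$. In particular $E_{k_0}\ge0$. When $T_k\ne k$, we have $T_k=T_{k+1}$. In both cases, for $k<k_0$,
$$E_k-E_{k+1}\ge(S^*_{k+1}-S^*_k)/T_{k+1}.$$
Exchanging positions $k$ and $k+1$ preserves $T_{k+1}$ and exchanges $S^*_k$ with $S^*_{k+1}$. The right side therefore changes sign, and its product with $A_k$ has expectation zero. ∎

***Proof of Theorem 3.3.*** Write $\mathrm{Val}(t)=\|Y'-X'\hat\beta_t\|^2$ and $\hat t=\hat K^{1/2}$.

*Step 1: localization.* Almost surely the path contains at most one model of each dimension. Given the training sample, $\mathrm{Val}(t')-\mathrm{Val}(t)$ is a sum of $n$ independent products of two Gaussian variables. By Bernstein's inequality and a union bound, with probability tending to one, for all $t,t'$,
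$$\big|\mathrm{Val}(t')-\mathrm{Val}(t)-L(t')+L(t)\big|\le C\sqrt\ell\,\|\hat\beta_t-\hat\beta_{t'}\|\sqrt{1+\tfrac{L(t)+L(t')}n}. \tag{6.15}$$
On $\Omega$, Lemma 6.3(1) gives $L(t_1)\le Cs\ell$. Comparing $\hat t$ with $t_1$ in (6.15) then gives $L(\hat t)\le Cs\ell$. So $\hat t>t_0$ with probability tending to one. If $\hat t>t_1$, the FDP is at most $C\delta$ on $\Omega$. For the upper bound we may thus restrict to the event $t_0<\hat t\le t_1$.

*Step 2: a uniform law of large numbers.* Let $M=M_p\to\infty$, arbitrarily slowly. For any functions $\phi_j$ with values in $[0,1]$,
$$\sup_t\frac{\big|\sum_j\big(\phi_j(y_j)\mathbf 1_{|y_j|>t}-\mathbb E[\phi_j(y_j)\mathbf 1_{|y_j|>t}]\big)\big|}{N(t)+M}=o_{\mathbb P}(1).$$
To see this, consider the points where $N+M=M(1+\epsilon)^k$, together with the endpoints. By Chebyshev's inequality, the ratio exceeds $\epsilon$ at one of them with probability at most $C/(\epsilon^3M)$. Between these points we use monotonicity.

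Apply this with $\phi_j=1$ and $\phi_j=\mathbf 1_{\beta_j=0}$. Together with (6.8) and Lemma 6.3, it gives, uniformly on $I$,
$$B+|R-N|+|D-N|+|\mathrm{FP}-V|=o_{\mathbb P}(N+M). \tag{6.16}$$

For $t\le t'$ in $I$, we have $L^\circ(t')-L^\circ(t)=\sum_j(\beta_j^2-Z_j^2)\mathbf 1_{t<|y_j|\le t'}$. Truncating $\beta_j^2$ and $Z_j^2$ at $9t_1^2$ affects only terms with $|Z_j|>t_1$. So it changes nothing on $\Omega$, and it changes the expectation by $o(1)$. The uniform law applies to the truncated terms divided by $9t_1^2$. By (6.9), (6.10) and Lemma 6.3, the error in (6.15) is $O_{\mathbb P}(\ell\sqrt{N(t)+M})$. Hence, uniformly in $t\le t'$ in $I$,
$$\mathrm{Val}(t')-\mathrm{Val}(t)=G(t)-G(t')+o_{\mathbb P}\big(\ell(N(t)+M)\big). \tag{6.17}$$
Take $t=\hat t$ and $t'=\hat t+u/\hat t$, and repeat the argument following (6.11). This yields
$$V(\hat t)\le N(\hat t)/9+o_{\mathbb P}(N(\hat t)+M). \tag{6.18}$$

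This step also proves sharpness. For $\beta^{(1/4)}$, the path is constant beyond $t_1$ on $\Omega$. So (6.14) and (6.17) with $M=\ell$ give $\hat t=\bar t+o_{\mathbb P}(1/\bar t)$. By (6.13) and (6.16), $\mathrm{FDP}(\hat t)\to1/9$ in probability.

For the upper bound, take any sequence of signals and define $t_2$ by $V(t_2)=1$. Passing to a subsequence, $N(t_2)$ either tends to infinity or is bounded.

*Step 3: the case $N(t_2)\to\infty$.* Put $t_*=t_2+U/t_2$, with $U\to\infty$ slowly. By Lemma 6.2, $N(t_*)\to\infty$ and $V((1-\rho)t_*)\to0$. Choose $M\to\infty$ with $M\le N(t_*)$ and $M\omega\to0$.

If $N(\hat t)\ge M$, then (6.16) and (6.18) give $\mathrm{FDP}(\hat t)\le1/9+o_{\mathbb P}(1)$. Otherwise $\hat t>t_*$ and $R(\hat t)+B(\hat t)=O_{\mathbb P}(M)$. With probability tending to one, all disagreements are then borderline, and no non-active variable has $|y_j|>(1-\rho)t_*$. In that case $\mathrm{FP}(\hat t)=0$.

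*Step 4: the case $N(t_2)=O(1)$.* Put $t=t_2-U/t_2$. We show in Step 5 that, for each fixed $U$,
$$\mathbb E\big[\mathrm{FDP}(\hat t)\mathbf 1_{t<\hat t\le t_1}\big]\le1/9+o(1). \tag{6.19}$$
This bound then remains true if $U\to\infty$ slowly enough.

Choose $c\in(0,1)$ with $(1-c)^2>\gamma$. Since $t_2^2\sim2\ell$, the active variables with $|\beta_j|\le ct_2$ contribute at most $2s\bar\Phi((1-c)t_2-1)=o(1)$ to $N(t)$. By Lemma 6.2, the other active variables contribute $O(e^{(1-c)U})$, while $V(t)\sim e^U$. By monotonicity, $V\ge N/2$ on $[t_0,t]$. So (6.18) with $M=N(t)$ gives $\mathbb P(\hat t\le t)\to0$, and the theorem follows from (6.19).

*Step 5: proof of (6.19).* Fix $U$. The set $\mathcal A=\{j:|y_j|>t\}$ has size $O_{\mathbb P}(1)$, and we rank it by decreasing $|y_j|$. The assertions about the sample in this step hold with probability tending to one.

We first identify the path. On $[t-1/t,2t_1]$, the density of $|y_j|$ is at most $C\sqrt\ell\,\pi_j(t)$. Since $\rho t_1\sqrt\ell=O(\omega)$, the values $|y_j|$ in this interval are separated from each other, and from $t$ and $t_1$, by more than $4\rho t_1$. By Lemma 6.3(1), all disagreements on $[t,t_1]$ are borderline. Hence the models selected on $[t,t_1]$ are exactly the prefixes of $\mathcal A$ that contain $\{j:|y_j|>t_1\}$.

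For such a prefix $m$, the normal equations, (a) and (b) give $\|\hat\beta_m-y_m\|=O_{\mathbb P}(\delta\sqrt\ell)$. Apply (6.6) and (6.7) to the validation sample, with the same $H$. This produces $y'=\beta+Z'$, independent of the training sample. Since $\delta\ell\to0$,
$$\|Y'-X'\hat\beta_m\|^2=\text{const}-\sum_{j\in m\setminus H}y_j(2y'_j-y_j)+o_{\mathbb P}(1). \tag{6.20}$$

Condition on $\mathcal A$, on the signs $\epsilon_j$ of $y_j$ for $j\in\mathcal A$, and on $Z'$. For $j\in\mathcal A$ put
$$x_j=t-\epsilon_j\beta_j,\qquad a_j=\max(x_j/t,\ t^{-1/2}),\qquad g_j=1-2a_j+2\epsilon_jZ'_j/t .$$
The overshoots $|y_j|-t$ are independent, with densities $h(x_j)e^{-x_jv-v^2/2}$ on $v>0$. If $x_j\ge\sqrt t$, this law is within total variation $x_j^{-2}\le1/t$ of the exponential law with rate $x_j$. We can therefore construct independent exponential variables $\xi_j$ with rates $a_jt$, such that $\xi_j=|y_j|-t$ whenever $x_j\ge\sqrt t$. The construction does not use $Z'$.

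If $x_j<\sqrt t$, both $\xi_j$ and $|y_j|-t$ exceed $t^{-3/4}$, because their hazard rates on $[0,1]$ are $O(\sqrt t)$. If $a_j\ge1/4$, both are below $t^{-3/4}$. So $\mathcal A_+=\{j:\xi_j>t^{-3/4}\}$ is a prefix of the rankings by $\xi$ and by $|y|$, and the two rankings agree after it. Also $\max_{j\in\mathcal A}|Z'_j|=O_{\mathbb P}(1)$. We now compare (6.20) with the sums of the $g_j$.

* On $\mathcal A_+$, we have $\epsilon_j\beta_j>3t/4$ and $|y_j|\le\max(t,\epsilon_j\beta_j)+O_{\mathbb P}(1)$. So $g_j$ and $y_j(2y'_j-y_j)$ are both positive.
* On $\mathcal A\setminus\mathcal A_+$, we have $y_j(2y'_j-y_j)=t^2g_j+O_{\mathbb P}(t^{1/4})$.
* The sums of the $g_j$ over distinct prefixes differ by at least $t^{-3/2}$. Indeed, given the training sample and the $\xi_j$, each difference is Gaussian with standard deviation at least $2/t$.

It follows that, on $\{t<\hat t\le t_1\}$, the selected model is the set $\hat A$ of Lemma 6.5.

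Finally, $a_jg_j\le1/8+e$ for all $j\in\mathcal A$, and $a_jg_j\le-1+e$ for non-active $j$. Here $e\ge0$ is $o_{\mathbb P}(1)$ and depends only on the conditioning variables. By Lemma 6.5, the conditional expectation $f$ of $\mathrm{FDP}(\hat A)$ satisfies
$$0\le-f+(1-f)/8+e .$$
So $f\le\min(1,1/9+e)$, and taking expectations proves (6.19). ∎

### 6.6 The trade-off curve.

For $r=\alpha/(1-\alpha)$, put $P_a(x)=(1-2a)e^{ax}-re^x$. If $a(1-2a)\le r$, then $P_a$ is nonincreasing on $[0,\infty)$. Otherwise its maximum exceeds $P_a(0)>0$ and is attained where $e^{(1-a)x}=a(1-2a)/r$. Substituting this value shows that
$$\Psi(\alpha)=\inf\{P_a(0)/P_a(x):\ a\in[0,1],\ x\ge0,\ P_a(x)>0\}\qquad(\alpha\le1/9).$$
In particular $\Psi(\alpha)<1$ for $\alpha<1/9$. The expression in (4.1) equals $1$ when $a(1-2a)=r$, so $\Psi$ is continuous.

**Lemma 6.6.** *Let $\alpha\le1/9$ and $x\ge0$. If a finite measure $\mu$ on $[0,1]$ satisfies $\int P_a(x)\,\mu(da)\ge0$, then $\int P_a(0)\,\mu(da)\ge\Psi(\alpha)\int P_a(x)\,\mu(da)$.*

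*Proof.* The function $e^{-x/2}P_a(x)$ is decreasing in $x$, so $P_a(0)\ge e^{-x/2}P_a(x)$ for all $a$. This proves the claim if $e^{-x/2}\ge\Psi(\alpha)$. Otherwise it gives $P_a(0)\ge\Psi(\alpha)P_a(x)$ wherever $P_a(x)\le0$. Where $P_a(x)>0$, the same inequality follows from the formula for $\Psi$ above. ∎

***Proof of Theorem 4.1.*** *Lower bound.* Let $G^*=\sup G>0$, and choose $t$ with $G(t)\ge G^*-\min(1,G^*/p)$. If $\mathrm{FDR}(t)\le\alpha$, then $\mathrm{Eff}_\alpha\ge1-1/p$.

Consider a subsequence along which $\mathrm{FDR}(t)>\alpha$. By Subsection 6.4, $\alpha\le1/9$, $t\in(t_0,t_1)$, and (6.12) holds. By (6.2) and Lemma 6.4, $V\ge(\alpha-o(1))\max(N,1)$. So every remainder $o(N+1)$ is $o(V)$.

Let $\nu^1$ be the part of $\nu_t$ that comes from the active variables. Then (6.12) gives $\nu^1([0,1/2])\ge V$ for large $p$. Fix $\alpha'<\alpha$ and put $r'=\alpha'/(1-\alpha')$. The ratio
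$$Ve^{-x}\Big/\int e^{-ax}\,\nu^1(da)$$
exceeds $r'$ at $x=0$ and is at most $e^{-x/2}$. So it equals $r'$ at some $x\le2\log(1/r')$. Put $t'=t+x/t$. Lemmas 6.2 and 6.4, with (6.2), give $\mathrm{FDR}(t')\le\alpha'+o(1)\le\alpha$.

Let $J(u)=\int(1-2a)e^{-au}\,\nu_t(da)$. By (6.12),
$$J(0)=\int(1-2a)^2\,d\nu_t+2\int a(1-2a)\,d\nu_t\ge V-o(V).$$
Lemmas 6.2 and 6.4 give $G(t)\ge t^2(J(0)-o(V))$. Lemma 6.6, applied at level $\alpha'$ to $\mu(da)=e^{-ax}\nu^1(da)$, gives $J(x)\ge\Psi(\alpha')J(0)$. Therefore, by (6.11),
$$G(t)-G(t')=t^2\big(J(0)-J(x)+o(V)\big)\le\big(1-\Psi(\alpha')+o(1)\big)\,G(t).$$
Letting $\alpha'\uparrow\alpha$ proves the lower bound.

*Upper bound.* For $\alpha\ge1/9$ there is nothing to prove. For $\alpha<1/9$, let $a$ attain the minimum in (4.1) and take the signal $\beta^{(a)}$. Define $u^*>0$ by $a(1-2a)e^{-(1-a)u^*}=r$.

By (6.13), a threshold with $|u|\le U$ and FDR at most $\alpha$ must have $u\ge u^*-o(1)$. Thresholds outside this window have $G\le Ce^{-aU}\ell^2$. Taking $U$ large, we obtain
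$$\mathrm{Eff}_\alpha(\beta^{(a)})\le\frac{F_a(u^*)}{F_a(0)}+o(1)=\Psi(\alpha)+o(1).\qquad∎$$
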